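\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\FB}{\mathrm{FB}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Profit}{Profit}
\DeclareMathOperator{\Entry}{Entry}

\begin{document}
\title{An Approximate First Welfare Theorem for Multi-Asset\\ Automated Market Makers under Adverse Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one asset, the deadweight loss from adverse selection survives even perfect competition among liquidity providers (LPs). We study LPs who may post automated market makers (AMMs) that quote $n$ assets jointly, to traders with quadratic holding costs. A small entrant then faces the multi-asset form of the Myersonian problem of Milionis, Moallemi, and Roughgarden. We call a market an equilibrium if it does not lose money and no small entrant can profit. Equilibria exist whenever traders' estimates and LPs' updated beliefs have finite second moments.

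Our main theorem assumes that the belief update rule is the $1$-Lipschitz gradient of a convex function (as the linear rule is), that all traders have risk tolerance $1$, and that their estimates satisfy a Poincar\'e inequality with constant $C$. Then \emph{every} equilibrium has deadweight loss at most $8C$, summed over all assets and for every $n$. For Gaussian estimates, $C$ is the top eigenvalue of the covariance matrix. By contrast, with i.i.d.\ Gaussian estimates and a nontrivial linear rule, single-asset order books that break even lose $\Omega(n)$. For independent bounded assets we also obtain an $O(\sqrt n)$ bound when risk tolerances are private, and an $O(\sqrt n\log^{3/2}n)$ bound for mixed Nash equilibria among any number of strategic LPs when traders have position limits.
\end{abstract}

\section{Introduction}

\subsection{Liquidity Providers and Competition}

A trader's willingness to buy is evidence that an asset is underpriced. Liquidity providers (LPs) protect themselves with a spread, and the spread blocks trades that would have benefited both sides. Milionis, Moallemi, and Roughgarden~\cite{mmr} derived the profit-maximizing automated market maker (AMM) for one LP and one asset. Its no-trade gap has two sources, monopoly pricing and adverse selection.

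In decentralized finance anyone can open a pool, and traders can split an order across pools. How much of the lost surplus does this competition recover? For one asset the answer is classical. Glosten~\cite{glosten94} showed that competition leads to a limit order book in which each unit is priced at its expected value conditional on being sold, and that no other exchange can profitably enter against this book. The monopoly markup disappears, but the loss from adverse selection remains. A market with $n$ such books incurs it $n$ times.

An AMM, however, can quote many assets jointly. This paper shows that competition among such AMMs has a very different outcome. Under the assumptions stated below, separate order books no longer withstand entry, and the markets that do withstand it have a total deadweight loss that stays bounded as $n$ grows. No subsidy or coordination among LPs is involved.

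\subsection{The Gaussian Case and an Overview of the General Case}

Measure prices relative to the LPs' prior $p_0$, so that $p_0=0$. A trader has an estimate $v\sim\mathcal N(0,\sigma^2I_n)$ and values a portfolio $x$ at $v\cdot x-|x|^2/2$. An LP who learned $v$ would value the assets at $\pi(v)=(1-\lambda)v$, where $0<\lambda<1$. This is the linear update rule of~\cite{mmr}. The efficient trade is $\lambda v$, and the available surplus is $n\lambda^2\sigma^2/2$.

If each asset has its own order book and the books jointly break even, at least $n\lambda^2(1-\lambda)^2\sigma^2/13$ of this surplus is lost. Moreover, an entrant can profit against any two active books with a menu of three trades (Theorem~\ref{thm:books}).

One market that does withstand small entrants charges a convex function of the Euclidean length $|x|$ of the trade (Proposition~\ref{prop:radial}). The direction of $x$ reveals the direction of $v$, so adverse selection concerns only the number $|v|$, whose variance is at most $\sigma^2$. The total loss is at most $(1-\lambda)^2\sigma^2/2$ for every $n$.

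This example depends on symmetry. In general we have no formula for an equilibrium and do not know that it is unique. Our results need neither.

\begin{inftheorem}
With quadratic holding costs and finite second moments, a free-entry equilibrium exists. If the update rule is the $1$-Lipschitz gradient of a convex function, traders have risk tolerance $1$, and their estimates have Poincar\'e constant $C$, then every equilibrium has deadweight loss at most $8C$.
\end{inftheorem}

The formal statements are Theorems~\ref{thm:exist} and~\ref{thm:main}. The proof considers an entrant who copies the market and also offers efficient trades for a flat fee. That this entrant cannot profit bounds the squared gradient of a certain function by the function's fluctuations. The Poincar\'e inequality bounds the fluctuations by the gradient, so both must be small.

Approximate efficiency also holds in two further settings, at a slower rate.

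\begin{inftheorem}
Let the assets be independent with estimates in $[-1,1]$, and let each update rule be nondecreasing and $1$-Lipschitz and fix the prior. If risk tolerances are private, lie in a fixed range, and are independent of the estimates, every free-entry equilibrium loses $O(\sqrt n)$. If traders have risk tolerance $1$ and unit position limits, every mixed Nash equilibrium among any number of LPs posting arbitrary menus loses $O(\sqrt n\log^{3/2}n)$.
\end{inftheorem}

These are Theorems~\ref{thm:sizes} and~\ref{thm:nash}. The latter also covers the risk-neutral traders of~\cite{mmr}.

\subsection{Related Work}

\paragraph{AMMs.}
The update rule and the LP's objective come from~\cite{mmr}. Curry, Fan, and Parkes~\cite{cfp} extend that objective to several assets, prove a duality theorem, and solve examples in which a monopolist gains by bundling. We use their form of the objective as the test for entry. The convex-analytic description of combined pools is standard~\cite{geometry}.

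\paragraph{Market microstructure.}
The closest works are those of Glosten~\cite{glosten94} and of Attar, Mariotti, and Salani\'e~\cite{ams21}, who characterize the unique budget-balanced allocation implemented by an entry-proof tariff. \c{C}etin and Waelbroeck~\cite{cw} prove existence of competitive books with optimizing insiders, and strategic competition in tariffs is studied in~\cite{bmr,bb,ams19}. These papers treat one asset, where trades are ordered by size. Our traders follow~\cite{glosten89,bmr}. Our equilibrium notion deters only small entrants, so the welfare bounds also apply to any convex market that breaks even and deters all entrants.

\paragraph{Baskets and bundling.}
Fixed baskets are known to dilute asset-specific information~\cite{subra,gp}, and bundling perils eases screening in exclusive insurance markets~\cite{cs}. Armstrong~\cite{arm99} showed that marginal-cost pricing with a flat fee is nearly optimal for a monopolist with many goods; see also~\cite{js} on linking decisions. Our entrants use such tariffs. Concentration of the trader's surplus, as in~\cite{arm99}, gives errors of order at least $\sqrt n$, and the dimension-free bound needs a different argument. The entrant in Theorem~\ref{thm:books} adapts the bundle discount of~\cite{mmw}, and Section~\ref{sec:linear} uses integration along rays as in~\cite{arm96}.

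\section{Multi-asset automated market makers}
\label{sec:amm}

There are $n$ risky assets and a num\'eraire. An AMM takes a reported price vector $p$, delivers a portfolio $z(p)$, and charges $y(p)$. It is incentive compatible and voluntary for a risk-neutral trader exactly when $w(p)=p\cdot z(p)-y(p)$ is convex and nonnegative and $z(p)\in\partial w(p)$~\cite{rochet}. For $n=1$, convexity corresponds to the downward-sloping demand curves of~\cite{mmr}. We call the AMM \emph{smooth} if $w$ is $C^1$ with bounded gradient.

A \textbf{market} is a lower semicontinuous (lsc) convex tariff $T:\R^n\to\R\cup\{\infty\}$ with $T(0)=0$, where $T(x)$ is the cost of the portfolio $x$. We write $W\ge0$ for its convex conjugate. If pools $w_j$ are run at depths $a_j$ and orders are routed optimally, then $W=\sum_ja_jw_j$ up to a constant. A collection of single-asset order books is a \emph{separable} market, $T(x)=\sum_iT_i(x_i)$ with $T_i(0)=0$.

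\paragraph{Trading.}
A trader has an estimate $v\sim\calD$ and an independent risk tolerance $\tau$, which lies in a compact subinterval of $(0,\infty)$ containing $1$. She chooses $x$ to maximize
\[
v\cdot x-\frac{|x|^2}{2\tau}-T(x),
\]
and obtains utility $V\ge0$. Her \emph{marginal price} is $p=v-x/\tau$. LPs are risk neutral and value the assets at $\pi=\pi(v)$, where $\pi$ is the \textbf{update rule}. Throughout, $\E|v|^2$ and $\E|\pi|^2$ are finite.

We use three facts from Moreau~\cite{moreau}, valid for every proper lsc convex $T$.
\begin{itemize}
\item[(F1)] The optimal $x$ is unique and is characterized by $p\in\partial T(x)$, or equivalently $x\in\partial W(p)$. In that case $T(x)=p\cdot x-W(p)$.
\item[(F2)] For fixed $\tau$, each of $p$, $x/\tau$, and $2p-v$ is a $1$-Lipschitz function of $v$.
\item[(F3)] The envelope $M_T(v)=\min_x\{T(x)+|v-x|^2/2\}$ is convex, and its gradient is the marginal price of type $(v,1)$. Every convex function with a $1$-Lipschitz gradient is the envelope of some proper lsc convex function.
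\end{itemize}

The surplus $(v-\pi)\cdot x-|x|^2/(2\tau)$ is at most $\tau|v-\pi|^2/2$, and falls short of this by $\ell=\tau|p-\pi|^2/2$. Define
\[
\FB=\E\big[\tau|v-\pi|^2/2\big],\qquad \Loss(T)=\E[\ell],\qquad \Profit(T)=\E[T(x)-\pi\cdot x].
\]
These are finite because $x$ and $p$ grow at most linearly in $v$, and $T(x)$ at most quadratically. They satisfy
\begin{equation}\label{eq:account}
\FB=\Loss(T)+\Profit(T)+\E[V].
\end{equation}

\subsection{Free-entry equilibria}

Suppose an entrant adds a smooth AMM $w$ at depth $\eps$, so that $W$ becomes $W+\eps w$. By (F1) and (F2), marginal prices move by at most $\eps\tau\sup|\nabla w|$. As $\eps\to0$, the entrant's profit per unit of depth therefore tends to
\[
\Entry_T(w)=\E\big[(p-\pi)\cdot\nabla w(p)-w(p)\big].
\]
This is the expected profit $\E[y(p)-\pi\cdot z(p)]$ of~\cite{mmr,cfp}. A small LP faces, in effect, a risk-neutral trader whose estimate is the marginal price $p$.

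\begin{definition}[Free-entry equilibrium]
A market $T$ is an \emph{equilibrium} if $\Profit(T)\ge0$ and $\Entry_T(w)\le0$ for every smooth AMM $w$.
\end{definition}

The law of $p$ can have atoms, so tie-breaking matters for nonsmooth entrants. The next lemma lets them break ties by any function of $p$.

\begin{lemma}[Nonsmooth entrants]\label{lem:ties}
Let $T$ be an equilibrium and let $w:\R^n\to[0,\infty]$ be lsc and convex. If $z$ is measurable, $z(p)\in\partial w(p)$ almost surely, and $\E|z(p)|^2<\infty$, then $\E[(p-\pi)\cdot z(p)-w(p)]\le0$.
\end{lemma}

\begin{proof}
The subgradient inequality shows that $w(p)$ is integrable. The function $w^K(q)=\inf_r\{w(r)+K|q-r|\}$ is convex and $K$-Lipschitz, with $0\le w^K\le w$. Where $|z(p)|\le K$, it equals $w(p)$ and has subgradient $z(p)$. Elsewhere use its subgradient of least norm. By dominated convergence as $K\to\infty$, we may assume that $w$ is $K$-Lipschitz.

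Let $w_\eps(q)=\min_r\{w(r)+|q-r|^2/(2\eps)\}$. This function is convex, nonnegative, $K$-Lipschitz, and within $\eps K^2/2$ of $w$. Its gradient is $(1/\eps)$-Lipschitz, and $\nabla w_\eps(p+\eps z(p))=z(p)$. For a smooth compactly supported $\xi:\R^n\to\R^n$, put
\[
f_\eps(q)=w_\eps(q+\eps\xi(q))+\eps c\sqrt{1+|q|^2}.
\]
Choose $c=c(K,\xi)$ so that $a\cdot\xi(q)+c\sqrt{1+|q|^2}$ is convex whenever $|a|\le K$. Since $w_\eps$ is a supremum of affine functions with such slopes $a$, the function $f_\eps$ is convex. It is thus a smooth AMM, and $\Entry_T(f_\eps)\le0$. As $\eps\to0$ we have $f_\eps(p)\to w(p)$ in $L^1$, and
\[
|\nabla f_\eps(p)-z(p)|\le|\xi(p)-z(p)|+O(\eps)
\]
uniformly in $p$. Let $\eps\to0$, and then let $\xi(p)\to z(p)$ in $L^2$.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
For every $n$, $\calD$, and $\pi$ with $\E|v|^2+\E|\pi|^2<\infty$, an equilibrium exists.
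\end{theorem}

\begin{proof}
We first solve the problem with finitely many pool designs. Since $C^1(\R^n)$ is separable, there are smooth AMMs $w_1,w_2,\dots$ such that every smooth AMM is a $C^1_{\rm loc}$ limit of members of this list with uniformly bounded gradients.

Fix $k$. For $a\in[0,k]^k$ let $W_a=\sum_{j\le k}a_jw_j$, let $T_a$ be the conjugate of $W_a-\inf W_a$, and let $L_j(a)=\Entry_{T_a}(w_j)$. By (F2), $L$ is continuous. By Brouwer's theorem, some $a$ equals the projection of $a+L(a)$ onto $[0,k]^k$. At this point $L_j<0$ implies $a_j=0$, and $L_j>0$ implies $a_j=k$. Call the resulting market $T_k$. Each $a_jL_j$ is nonnegative, and by~\eqref{eq:account},
\[
0\le\sum_ja_jL_j=\Profit(T_k)-\inf W_a\le\Profit(T_k)\le\FB-\Loss(T_k).
\]
In particular, $\Entry_{T_k}(w_j)\le\FB/k$ for $j\le k$.

Next we bound the choices $(x_k,p_k)$ under $T_k$. As $\Loss(T_k)\le\FB$, the sequence $\E|p_k|^2$ is bounded. So for each $k$, some type has $|v|+|p_k|$ below a fixed constant, and this gives a bounded point on the graph of $\partial T_k$. A point $(x,p)$ of that graph is the choice of type $(p+x/\tau,\tau)$ for every $\tau$. Hence (F2) gives $|x_k|+|p_k|\le c(1+|v|)$ for all types, with $c$ independent of $k$. Any two points of the graph satisfy
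\begin{equation}\label{eq:pay}
|T_k(x)-T_k(x')|\le\max(|p|,|p'|)\,|x-x'|.
\end{equation}
Together with $0\le\Profit(T_k)\le\FB$, this yields $|T_k(x_k)|\le c'(1+|v|^2)$.

By Arzel\`a--Ascoli and (F3), a subsequence of the envelopes $M_{T_k}$ converges in $C^1_{\rm loc}$ to the envelope of a proper lsc convex $\widetilde T$. Let type $(v,\tau)$ choose $(x,p)$ under $\widetilde T$, and put $p_k'=\nabla M_{T_k}(x+p)$ and $x_k'=x+p-p_k'$. Then $(x_k',p_k')\to(x,p)$ and
\[
T_k(x_k')=M_{T_k}(x+p)-|p_k'|^2/2\to\widetilde T(x).
\]
Under $T_k$, the pair $(x_k',p_k')$ is chosen by type $(p_k'+x_k'/\tau,\tau)$, which tends to $(v,\tau)$. By (F2) and~\eqref{eq:pay}, $(x_k,p_k,T_k(x_k))\to(x,p,\widetilde T(x))$.

Dominated convergence now shows that $\widetilde T$ has nonnegative profit and that $\Entry_{\widetilde T}(w_j)\le0$ for every $j$. By density the same holds for every smooth AMM. Finally, $M_{T_k}(v)\le|v|^2/2$, so the conjugate of $\widetilde T$ satisfies $\widetilde W(v)\ge|v|^2/2-M_{\widetilde T}(v)\ge0$. Thus $\widetilde T(0)\le0$. The market $\widetilde T-\widetilde T(0)$ has the same trades and weakly higher payments, so it is an equilibrium.
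\end{proof}

\section{Efficient liquidity provision via free entry}

\subsection{The update rule and the marginal-cost tariff}

\begin{assumption}\label{ass:rule}
The update rule is $1$-Lipschitz, and $\pi=\nabla\Phi$ for a convex $\Phi:\R^n\to\R$.
\end{assumption}

\paragraph{Discussion of Assumption~\ref{ass:rule}.}
The linear rule satisfies the assumption however the estimates are correlated. So does the Bayesian rule for a Gaussian prior of any covariance observed with isotropic Gaussian noise. We say that the \emph{assets are independent} if the $v_i$ are independent and each $\pi_i$ depends only on $v_i$, with $\pi_i(0)=0$. The assumption then says that each $\pi_i$ is nondecreasing, as in~\cite{mmr}, with slope at most $1$.

The assumption is necessary for the loss to stay bounded under replication. Let $\tau\equiv1$, and take $k$ independent copies of a block of assets whose rule is not almost surely equal to one satisfying Assumption~\ref{ass:rule}. The rules that satisfy it form a closed subset of $L^2(\calD)$, by Arzel\`a--Ascoli. So $\pi$ is at some distance $d>0$ from this set. In any market, fix the estimates outside one block. By (F3), that block's marginal price is then a member of the set. Hence every market loses at least $kd^2/2$.

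\paragraph{The marginal-cost tariff.}
By (F3), $\Phi$ is the envelope of a convex function $T^\circ$, determined up to a constant. Under $T^\circ$, type $(v,1)$ has marginal price $\pi(v)$, makes the efficient trade $x^\circ=v-\pi$, and obtains $V^\circ=|v|^2/2-\Phi$. Let $W^\circ$ be the conjugate of $T^\circ$, and put
\[
Y=W^\circ(\pi)=\pi\cdot x^\circ-T^\circ(x^\circ)=V^\circ-|v-\pi|^2/2.
\]
Thus $Y$ is the amount that an LP posting $T^\circ$ loses to the trader. If the LP adds a flat fee $s$, then whichever portfolio $z$ the trader takes, the LP earns
\begin{equation}\label{eq:safe}
T^\circ(z)+s-\pi\cdot z\ge s-Y.
\end{equation}
For independent assets we normalize $\Phi(0)=0$. Then $Y=\sum_iY_i$, where
\begin{equation}\label{eq:Yi}
Y_i=\int_0^{v_i}(r-\pi_i(r))\,\pi_i'(r)\,dr\in[0,v_i^2/2].
\end{equation}

Entrants will offer a truncated version of $T^\circ$. For large $K$, let $W_K(q)=\max_{|z|\le K}\{q\cdot z-T^\circ(z)\}$, and let $z_K(q)\in\partial W_K(q)$ be the maximizer of least norm. Note that $W_K$ increases to $W^\circ$.

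\subsection{From no entry to a bound on the loss}

In this subsection and the next, $\tau\equiv1$. Let $G=V^\circ-V$. This is the largest fee that the trader would pay to exchange the market $T$ for $T^\circ$. The definitions and (F3) give
\begin{equation}\label{eq:G}
\nabla G=p-\pi,\qquad \ell=|\nabla G|^2/2,\qquad T(x)-\pi\cdot x=G-Y-\ell.
\end{equation}

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:rule} with $\tau\equiv1$, every equilibrium satisfies, for all $s\in\R$,
\[
\tfrac12\,\E\big[|\nabla G|^2\,\bone_{G>s}\big]\le\E\big[(G-s)_+\big].
\]
\end{lemma}

\begin{proof}
The entrant offers the market's own trades together with those of $T^\circ+s$. Formally, let $w=\max(W,W_K-s)$ and $A=\{W_K(p)-s>W(p)\}$. Set $z(p)=z_K(p)$ on $A$, and $z(p)=\bar x=\E[x\mid p]$ off $A$. Since $\partial W(p)$ is closed and convex, it contains $\bar x$. So $z(p)\in\partial w(p)$, and Lemma~\ref{lem:ties} applies.

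Off $A$, the entrant earns $(p-\pi)\cdot\bar x-W(p)$ and the market earns $(p-\pi)\cdot x-W(p)$. Let $v'$ be an independent copy of $v$ given $p$. Since $x=v-p$, the conditional mean of the difference is
\[
\E[\pi\cdot(x-\bar x)\mid p]=\tfrac12\,\E\big[(\pi(v)-\pi(v'))\cdot(v-v')\mid p\big]\ge0,
\]
by convexity of $\Phi$. On $A$, the entrant earns at least $s-Y$ by~\eqref{eq:safe}, and the market earns $G-Y-\ell$ by~\eqref{eq:G}. The terms in $Y$ cancel. As $A$ is determined by $p$, Lemma~\ref{lem:ties} gives
\[
0\ge\Profit(T)+\E[(\ell+s-G)\bone_A]\ge\E[(\ell+s-G)\bone_A\bone_{G>s}].
\]
The second step uses $\Profit(T)\ge0$ and the fact that $\ell+s-G\ge0$ when $G\le s$.

The concave function $x\mapsto v\cdot x-|x|^2/2$ has gradient $p$ at the trader's choice. So if $|x^\circ|\le K$, then
\[
W_K(p)-W(p)\ge p\cdot(x^\circ-x)-T^\circ(x^\circ)+T(x)\ge G.
\]
Thus $\bone_A\bone_{G>s}\to\bone_{G>s}$ as $K\to\infty$, and dominated convergence finishes the proof.
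\end{proof}

\subsection{Derivation of the dimension-free bound}

A distribution with a density has \emph{Poincar\'e constant} $C$ if $\Var f\le C\,\E|\nabla f|^2$ for every integrable, locally Lipschitz $f$.

\begin{theorem}[Dimension-free deadweight loss]\label{thm:main}
Suppose that Assumption~\ref{ass:rule} holds, $\tau\equiv1$, and $\calD$ has Poincar\'e constant $C$. Then every equilibrium satisfies
\[
\Loss(T)=\tfrac12\,\E|p-\pi|^2\le8C.
\]
\end{theorem}

\begin{proof}
Write $h=\nabla G=p-\pi$. Let $s$ be a median of $G$, and put $f=(G-s)_+$ and $J=\E[|h|^2\bone_{G>s}]$. Since $\Pr(f>0)\le1/2$, Cauchy--Schwarz gives $(\E f)^2\le\E[f^2]/2$. Hence $(\E f)^2\le\Var f\le CJ$. By Lemma~\ref{lem:key}, $J/2\le\sqrt{CJ}$, so $J\le4C$.

The gradient of $G$ vanishes almost everywhere on $\{G=s\}$. The event $B=\{G\ge s\}$ has probability at least $1/2$, so
\[
\E\big[\,|h|\;\big|\;B\big]\le\sqrt{2J}\le\sqrt{8C}.
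\]

It remains to pass from $B$ to the whole space. By (F2) applied to $T$ and to $T^\circ$, the map $h=\frac12[(2p-v)-(2\pi-v)]$ is $1$-Lipschitz. Hence $\Var|h|\le C$. By Cauchy--Schwarz, conditioning on an event of probability at least $1/2$ moves a mean by at most one standard deviation. So $\E|h|\le(1+\sqrt8)\sqrt C$, and
\[
\E|h|^2\le(1+\sqrt8)^2C+C\le16C.\qedhere
\]
\end{proof}

The Poincar\'e constant of a product is the largest constant of its factors. It is finite for every continuous positive density on a compact interval, which is the class considered in~\cite{mmr}. For a Gaussian it is the top eigenvalue of the covariance matrix. See~\cite{bgl} for these facts. For any log-concave distribution with $n\ge2$ it is $O(\log n)$ times that eigenvalue~\cite{klartag}.

The theorem also describes what equilibria look like. It gives $\Var G\le16C^2$. So traders' utilities are those of the single AMM $T^\circ$ with the flat fee $\E G$, up to a root-mean-square error of $4C$.

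\subsection{Private trade sizes and arbitrary distributions}

When $\tau$ is private, traders with the same estimate want trades of different sizes. The next bound allows this. It also allows any $\calD$, including discrete distributions.

\begin{theorem}\label{thm:sizes}
Under Assumption~\ref{ass:rule}, every equilibrium satisfies $\Loss(T)\le\sqrt{\E[\tau^2]\,\Var Y}$. For independent assets, this is at most $\frac12\big(\E[\tau^2]\sum_i\E v_i^4\big)^{1/2}$.
\end{theorem}

\begin{proof}
We may assume $\Var Y<\infty$, and shift $T^\circ$ so that $\E Y=0$. Put $h=p-\pi$ and $Z=W^\circ(p)$. By (F1), $\E[h\cdot x]=\Profit(T)+\E W(p)\ge0$. Also $x=\tau(x^\circ-h)$, and $h\cdot x^\circ\le Z-Y$ because $x^\circ\in\partial W^\circ(\pi)$. Since $\tau$ is independent of $Y$,
\begin{equation}\label{eq:size}
2\Loss(T)=\E[\tau|h|^2]\le\E[\tau\,h\cdot x^\circ]\le\E[\tau Z_+].
\end{equation}

Apply Lemma~\ref{lem:ties} to $w=(W_K-s)_+$ and $z=z_K\bone_{W_K>s}$. By~\eqref{eq:safe}, $\E[(s-Y)\bone_{W_K(p)>s}]\le0$. Letting $K\to\infty$ gives $s\Pr(Z>s)\le\E[Y\bone_{Z>s}]$. We now argue as in the proof of Doob's maximal inequality. With $Z_b=\min(Z_+,b)$,
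\[
\E Z_b^2=\int_0^b2s\Pr(Z>s)\,ds\le2\,\E[YZ_b]\le2\sqrt{\Var Y\cdot\E Z_b^2}.
\]
So $\E Z_+^2\le4\Var Y$. Cauchy--Schwarz in~\eqref{eq:size} gives the first claim, and~\eqref{eq:Yi} gives the second.
\end{proof}

\subsection{Separate order books}

Let $v_i$ have density $f_i$ and distribution function $F_i$. Put $\eta_i=(1-F_i)/f_i$ above $0$ and $\eta_i=F_i/f_i$ below $0$. These are the information-rent terms in the upper and lower virtual values of~\cite{mmr}.

\begin{theorem}\label{thm:books}
Suppose that Assumption~\ref{ass:rule} holds, $\tau\equiv1$, and the assets are independent. Let each $v_i$ lie in an open interval $I_i\ni0$ on which $f_i$ is continuous and positive and $\pi_i$ is strictly increasing. Let $T$ be separable.
\begin{enumerate}
\item[(a)] If $\Profit(T)\ge0$, then $\Loss(T)\ge\big(\sum_i\E Y_i\big)^2\big/\big(2\sum_i\E\eta_i^2\big)$.
\item[(b)] If two assets are each traded with positive probability, then $T$ is not an equilibrium.
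\end{enumerate}
\end{theorem}

In the Gaussian example, $\E Y_i=\lambda(1-\lambda)\sigma^2/2$ and $\eta_i^2\le1.6\,\sigma^2$. This gives the bound quoted in the introduction.

\begin{proof}
(a) Here $G=\sum_iG_i(v_i)$, and $G(0)=-V(0)\le0$. By~\eqref{eq:G}, nonnegative profit implies $\E Y\le\E G$. Integrating by parts on each side of $0$,
\[
\E Y\le\E G-G(0)\le\sum_i\E\big[|G_i'|\,\eta_i\big]\le\Big(2\Loss(T)\sum_i\E\eta_i^2\Big)^{1/2}.
\]

(b) Suppose that $T$ is an equilibrium. Fix an asset and drop its index. Then $x$ and $p$ are nondecreasing $1$-Lipschitz functions of $v$. Let $m(r)=\E[\pi\mid v>r]$ for $r<\sup I$. Let
\[
\Lambda(a)=\E[(a-\pi)\bone_{p>a}]
\]
be the profit of a limit sell order at price $a$. Lemma~\ref{lem:ties} gives $\Lambda\le0$. With ties broken the other way, it gives $p(r)\le\E[\pi\mid p\ge p(r)]\le m(r)$.

If $T$ is differentiable at $q>0$, the $q$-th unit is sold exactly when $v>r_q=q+T'(q)$, and its price is $p(r_q)$. Its expected profit $\E[(p(r_q)-\pi)\bone_{v>r_q}]$ is therefore at most zero. By symmetry, the same holds for units that the market buys. Now $\Profit(T)\ge0$ is the integral of these profits over units and assets. So almost every unit breaks even.

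Suppose the asset is traded. Changing its sign if necessary, assume that traders buy it with positive probability. Then a set of $q>0$ of positive measure has $r_q<\sup I$ and $p(r_q)=m(r_q)$. As $\pi(v)$ lies between $0$ and $v$, these points satisfy $r_q=q+m(r_q)>\inf I$. They form a subset of $I$ of positive measure, because $q=x(r_q)$ and $x$ is Lipschitz. On $I$, the function $m$ is $C^1$ with $m'=(m-\pi)f/(1-F)>0$. So the prices $a=m(r_q)$ also form a set of positive measure. Each such $a$ that is not an atom of $p$ has $\Lambda(a)=0$ and $\Pr(p>a)>0$. Since $\Lambda$ is locally of bounded variation, it is differentiable at one of these prices. Its derivative there is zero, as $\Lambda\le0$.

Choose such prices $a_1,a_2$ for two traded assets. For $t>0$, the entrant offers asset $i$ at $a_i+t$, and the pair at $a_1+a_2+t$. With $Z_i=(p_i-a_i)_+$, this is the AMM $w=(Z_1+Z_2-t)_+$. Its allocation is $z_1=\bone\{p_1>a_1+(t-Z_2)_+\}$, and symmetrically for $z_2$. By independence, its profit is
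\begin{multline*}
\E\Lambda_1\big(a_1+(t-Z_2)_+\big)+\E\Lambda_2\big(a_2+(t-Z_1)_+\big)\\
+\E\big[t\,\bone_{Z_1+Z_2>t}-(t-Z_2)_+z_1-(t-Z_1)_+z_2\big].
\end{multline*}
The first two terms are $o(t)$. The last integrand is nonnegative, and equals $t$ when $Z_1,Z_2>t$. So the profit is at least $t\Pr(Z_1>0)\Pr(Z_2>0)-o(t)$. This is positive for small $t$, contradicting Lemma~\ref{lem:ties}.
\end{proof}

\section{Strategic liquidity providers}

We now replace free entry by a game among $N\ge1$ LPs of arbitrary size. Each posts a \emph{menu}, a compact set of pairs (portfolio, payment) that contains $(0,0)$. Menus need not be convex. The trader takes one entry from each menu. She maximizes $v\cdot x-\gamma|x|^2/2-y$ over totals $(x,y)$ with $x\in[-1,1]^n$, under any measurable tie-breaking rule.

The assets are independent, with $v_i\in[-1,1]$. We allow two cases.
\begin{itemize}
\item $\gamma=1$ and Assumption~\ref{ass:rule} holds.
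\item $\gamma=0$ and each $\pi_i$ lies between $0$ and $v_i$, as in~\cite{mmr}. Here we put $x_i^\circ=\operatorname{sign}v_i$, $T^\circ=0$, $V^\circ=\sum_i|v_i|$, and $Y=\sum_i|\pi_i|$.
\end{itemize}
In both cases the first-best surplus is $\FB=\E[V^\circ-Y]\le n$, and $Y$ is a sum of independent variables in $[0,1]$. The deadweight loss is $\FB$ minus the expected surplus. Let $\mathcal M_\mu$ be the menu that offers $(0,0)$ and each portfolio $x^\circ(v')$, $v'\in[-1,1]^n$, at the price $T^\circ(x^\circ(v'))+\E Y+\mu$. Inequality~\eqref{eq:safe} holds for these portfolios in both cases.

\begin{theorem}\label{thm:nash}
Let $n\ge2$. Let each LP choose from any collection of menus that includes $\{(0,0)\}$ and $\mathcal M_1,\dots,\mathcal M_n$. Every mixed Nash equilibrium with finite expected payoffs has deadweight loss at most
\[
5\min(N,\,2+2\ln n)\sqrt{n\ln n}.
\]
\end{theorem}

The collections may consist of all menus. If they are finite, an equilibrium exists by Nash's theorem.

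\begin{proof}
Let $U_j\ge0$ be the equilibrium payoff of LP $j$. Given the realized menus, let $V$ be the trader's utility, and let $V_{-j}\in[0,V]$ be her utility without LP $j$. Put $X=\FB-\E_vV$ and $X_j=\FB-\E_vV_{-j}$. Then $X\le X_j\le n$, and
\[
\E X=\Loss+\sum_jU_j.
\]

Suppose that LP $j$ deviates to $\mathcal M_\mu$. The trader pays its fee whenever $V^\circ-V_{-j}>\E Y+\mu$. Given the other menus, $V^\circ-V_{-j}$ has mean $\E Y+X_j$, and changes by at most $4$ when one $v_i$ changes. By McDiarmid's inequality~\cite{mcd}, it falls $\delta$ or more below its mean with probability at most $e^{-\delta^2/(8n)}$. Take $\delta=2\sqrt{n\ln n}$, so that this bound equals $n^{-1/2}$. Using~\eqref{eq:safe} and $\E(Y-\E Y)_+\le\sqrt n/4$, we get
\[
U_j\ge\mu\Pr(X_j>\mu+\delta)-\tfrac54\sqrt n\qquad(\mu=1,\dots,n).
\]
Let $\beta=5\sqrt{n\ln n}\ge\delta+1+\frac54\sqrt n$ and $\rho_j=U_j+\beta$. Then
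\begin{equation}\label{eq:tail}
\Pr(X_j>t)\le\rho_j/t\qquad\text{for all }t>0.
\end{equation}
This is trivial if $t\le\delta+1$ or $t>n$, and otherwise follows by taking $\mu=\lfloor t-\delta\rfloor$.

If $N=1$, then $X_1$ is constant and~\eqref{eq:tail} gives $\E X\le\rho_1$. If $N\ge2$, the menus are independent and $X_j$ does not depend on menu $j$. The Loomis--Whitney inequality for product measures~\cite{finner} then gives
\[
\Pr(X>t)\le\Pr\Big(\bigcap_j\{X_j>t\}\Big)\le\prod_j\Pr(X_j>t)^{1/(N-1)}\le(\rho/t)^{N/(N-1)},
\]
where $\rho$ is the geometric mean of the $\rho_j$. Integrating over $t$ gives $\E X\le\rho+(N-1)\rho\le\sum_j\rho_j$. In either case, $\Loss\le N\beta$.

Finally, let $N\ge2+2\ln n$. Since $X\le n$ and $\rho_j\ge1$, integrating~\eqref{eq:tail} gives
\[
\E X\le(1+\ln n)\min_j\rho_j\le(1+\ln n)(\E X/N+\beta).
\]
Hence $\Loss\le\E X\le(2+2\ln n)\beta$.
\end{proof}

\section{A solvable special case: linear updates and spherical symmetry}
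\label{sec:linear}

We return to free entry, with $\tau\equiv1$ and $\pi=(1-\lambda)v$ for some $0<\lambda<1$. Let $v=R\theta$, where $\theta$ is uniform on the unit sphere and independent of $R$. Assume that $R$ has a continuous positive density on $(0,\infty)$ and a nondecreasing hazard rate. Isotropic Gaussians satisfy this for every $n$.

The mean excess $e(r)=\E[R-r\mid R>r]$ is then nonincreasing. Both
\[
m(r)=(1-\lambda)\,\E[R\mid R>r]\qquad\text{and}\qquad Q(r)=r-m(r)=\lambda r-(1-\lambda)e(r)
\]
are continuous and strictly increasing, and $Q$ has a unique root $r_*$.

\begin{proposition}\label{prop:radial}
In this setting, $T(x)=\int_0^{|x|}m(Q^{-1}(q))\,dq$ is an equilibrium. Its no-trade region is the ball $|v|\le r_*$, and $\Loss(T)\le\frac12(1-\lambda)^2\Var R$. If $v\sim\mathcal N(0,\sigma^2I_n)$ with $\lambda$ and $\sigma$ fixed, then $\Loss(T)\to(1-\lambda)^2\sigma^2/4$ as $n\to\infty$.
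\end{proposition}

\begin{proof}
The tariff is an increasing convex function of $|x|$. By (F1), $x=Q(R)_+\theta$ and $p=P(R)\theta$, where $P(r)=\min(r,m(r))$. Along each ray, the $q$-th unit is sold when $R>Q^{-1}(q)$, at its conditional expected value. So $\Profit(T)=0$.

For a smooth AMM and $a\ge0$, write $w(a\theta)=w(0)+a\,\theta\cdot\nabla w(0)+\int(a-b)_+\,\nu_\theta(db)$, with $\nu_\theta$ a finite nonnegative measure on $(0,\infty)$. Since $p-\pi$ is parallel to $\theta$, the entrant's expected profit given $\theta$ is
\[
-w(0)-(1-\lambda)\,\E[R]\;\theta\cdot\nabla w(0)+\int\E\big[(b-(1-\lambda)R)\bone_{P(R)>b}\big]\,\nu_\theta(db).
\]
The first term is nonpositive and the second has mean zero. For $b=P(r)$, the integrand equals $\Pr(R>r)(P(r)-m(r))\le0$. So $T$ is an equilibrium.

We have $|p-\pi|=\min(\lambda R,(1-\lambda)e(R))$. The loss bound then follows from the classical identity $\E[e(R)^2]=\Var R$. To check the identity, note that $\Pr(R>r)\Var(R\mid R>r)$ has derivative $-e(r)^2$ times the density of $R$.

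The bound exceeds the loss by at most $\frac12e(0)^2\Pr(R<r_*)$. In the Gaussian case $e(0)^2\le n\sigma^2$. For $r=(1-\lambda/2)\sigma\sqrt n$, the probability $\Pr(R<r)$ is exponentially small in $n$. So $m(r)\le(1-\lambda+o(1))\sigma\sqrt n<r$ for large $n$, which gives $r_*<r$. The excess therefore vanishes. Finally, $\Var R\to\sigma^2/2$.
\end{proof}

Here $C=\sigma^2$. So the constant $8$ in Theorem~\ref{thm:main} cannot be replaced by any number below $1/4$.

\section{Conclusion and future directions}

The Myersonian problem of a monopolist LP also serves as the test for entry into a competitive market. Under the hypotheses of Theorem~\ref{thm:main}, every market that breaks even and passes this test is efficient up to a constant that does not depend on the number of assets. In that setting, the linear loss of separate order books comes from quoting the assets one at a time.

Several questions remain. We have not shown that free-entry equilibria are unique, efficiently computable, or immune to large entrants. We do not know whether the rates in Theorems~\ref{thm:sizes} and~\ref{thm:nash} are tight. The entrants in our efficiency proofs quote all $n$ assets, and it would be useful to know the exact loss when each pool holds at most $k$ of them. Finally, the model concerns a single trade. Traders who can spread an order over time would place further constraints on the equilibrium.

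\end{document}
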